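# Consistent bilateral rationing can be far from welfarist

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilateral rationing each agent claims a total amount of several resources, and supply may fall short. When there is no shortage, Moulin (2017) shows that a symmetric, continuous and consistent rule minimizes a separable convex function, provided it is strictly monotonic in transfers and meets a boundary condition. He asks whether this extends to rationing. For every small $\varepsilon$ we construct a rule meeting these axioms, and a problem where its assignment shares at most a fraction $\varepsilon$ of the supply with that of any such welfarist rule. For this, $\exp(\varepsilon^{-11})$ agents and resources suffice, and $\exp(1/\varepsilon-1)$ are needed. Under the boundary condition of positive entries, one more axiom restores welfarism: an agent whose claim rises does not get less of any resource.

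## 1 The problem and the punchline

A division rule is *consistent* if its verdict stands when it is asked to redivide part of what it has divided. It is *welfarist* if it minimizes a sum of convex costs, one for each share. A rule of the second kind is always of the first. The converse matters because it turns a test of coherence into an objective that a manager can announce and optimize.

Moulin [4] proves such a converse for bilateral assignment. Resource $a$ is available in the amount $r_a$, agent $i$ must get $x_i$ units in all, and the two totals agree. A symmetric, continuous and consistent rule then minimizes some $\sum W(y_{ia})$, provided it meets a boundary condition and responds strictly to transfers between resources and between agents.

Often the totals do not agree: workers offer more hours than there are jobs, or schools have more seats than there are students. Then $x_i$ is only a claim, and agent $i$ bears a loss $d_i$. The rules minimizing $\sum W(y_{ia})+\sum V(d_i)$ are still consistent. Moulin conjectures that his characterization extends to this model, given suitable monotonicity and boundary axioms ([4], Sections 2 and 7.2).

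Our punchline is that the original axioms do not even deliver an approximation of welfarism. We construct rules that meet all of them, are scale invariant, and are proportional whenever there is no shortage. They also raise an agent's total award when his claim or any supply goes up. Yet in a problem with a tiny shortage, such a rule can place almost all of the supply differently from every welfarist rule, even if $W$ and $V$ are chosen after seeing the problem. The size of the example is optimal up to the power of $1/\varepsilon$ in the exponent (Theorem 1).

We also find the missing axiom. Suppose an agent whose claim rises must get weakly more of *each* resource. Then, under the boundary condition of positive entries, the conjecture holds (Theorem 2).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 defines the welfarist rules and the new ones, and Section 5 lists the remaining axioms. The theorems are in Section 6, some open questions in Section 7, and the proofs in Section 8.

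## 2 Related literature

With a single resource, Young [10] shows that symmetric, continuous and consistent rules are parametric. We use this result in Theorem 2. Monotonicity in claims and in the resource are standard axioms of that model; see [9].

Moulin and Sethuraman [5], [6] introduce rationing of several resources along a bipartite graph, and note that the welfarist rules are consistent. They ask which one-resource rules extend consistently when resources with the same neighbours are treated as one. Their answer is essentially the *loss calibrated* rules, and our examples are perturbations of these. As in Section 7.2 of [4], we work on the complete graph and have no axiom about merging resources.

Our rules solve equations $y_{ia}=f(d_i,\lambda_a)$ under given margins. Such systems are familiar from matching with imperfectly transferable utility (Galichon, Kominers and Weber [1], [2]), and our existence and uniqueness arguments are of a standard kind. Monotonicity in transfers does not follow from that theory and needs an estimate that is uniform in the size of the problem. Replication, which we use in Theorem 2, is a classical tool in the study of consistency ([5], [10]). The cycle argument in the easy half of that theorem is the usual one for convex network flows (Granot and Veinott [3]).

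In statistics, Shah, Balakrishnan, Guntuboyina and Wainwright ([8], Proposition 1) give monotone matrices of pairwise comparisons that stay at a constant mean square distance from all matrices $\Gamma(w_i-w_j)$ with $\Gamma$ increasing. Our separation is similar in spirit. However, the distance tends to its largest possible value in total variation, and the matrix must be selected by a rule that meets the axioms on all problems.

## 3 Rationing problems and rules

The sets $N$ of agents and $A$ of resources are finite and nonempty. A set used as a subscript indicates a sum, as in $x_N=\sum_N x_i$ and $y_{iA}=\sum_A y_{ia}$. We write $x\gg0$ if all coordinates are positive.

A *problem* is $P=(N,A,x,r)$ with claims $x\in\mathbb R_+^N$, supplies $r\in\mathbb R_+^A$, and *shortage* $r_0=x_N-r_A\ge0$. It is *balanced* if $r_0=0$. An assignment $y\in\mathbb R_+^{N\times A}$ is *feasible* if $y_{Na}=r_a$ for all $a$ and all *losses* $d_i=x_i-y_{iA}$ are nonnegative. We sometimes view the losses as an extra column $y_{i0}=d_i$, whose sum is $r_0$.

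**Definition 1** *A rule $F$ selects a feasible assignment in every problem. It is symmetric (the names of agents and resources do not matter) and continuous in $(x,r)$.*

A pair $(y,d)$ determines a problem through its row and column sums. We call it *fair* if $F$ selects $y$ in that problem. Its *restriction* to $M\times B$ keeps the entries in $M\times B$ and the losses of the agents in $M$.

- **Consistency (CSY):** all restrictions of a fair pair are fair.
- **Inverse Consistency (CSY$^{-1}$):** if $|N|,|A|\ge2$ and all $2\times2$ restrictions of a pair are fair, so is the pair.
- **Scale Invariance (SI):** positive multiples of a fair pair are fair.

This is the notion of Consistency proposed in [4]. It lets us delete any column except that of the losses.

## 4 Welfarist and modulated rules

Let $W$ be strictly convex and $V$ convex on $]0,\infty[$. Extend both to $0$ by their limits, which may be $+\infty$.

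**Definition 2** *The welfarist rule $F^{W,V}$ selects the feasible assignment minimizing*
$$\sum_{N\times A}W(y_{ia})+\sum_N V(d_i),\tag{1}$$
*where we omit the terms whose argument is zero in all feasible assignments.*

Call $W$ *regular* if it is differentiable and $W'(0)=-\infty$. An example is $En(z)=z\ln z$, which gives the *proportional* assignment $x_ir_a/r_A$ in balanced problems. We write $V^-,V^+$ for one-sided derivatives and $\partial V(d)=[V^-(d),V^+(d)]$. At zero, $V^+(0)$ is the limit of $V^+$ and $\partial V(0)=\,]-\infty,V^+(0)]$, which may be empty.

**Lemma 1** *If $W$ is regular, $F^{W,V}$ is a consistent rule. For $x,r\gg0$ it selects the feasible assignment $y$ if and only if $y\gg0$ and there are $\alpha\in\mathbb R^N$, $\beta\in\mathbb R^A$ such that, for all $i,a$,*
$$W'(y_{ia})=\alpha_i+\beta_a,\qquad\text{and }\ \alpha_i\in\partial V(d_i)\ \text{ if } r_0>0.\tag{2}$$

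For the new family, fix $\theta\in[\frac13,\frac12]$, $R\ge1$, and a smooth function $g$ on $\mathbb R$ with compact support such that
$$0\le g\le\ln R,\qquad |g'|\le\eta:=\frac1{600R^3}.\tag{3}$$
Set
$$f(d,\lambda)=d^{\theta}\lambda^{1-\theta}e^{g(\ln(d/\lambda))},$$
with $f=0$ if $d\lambda=0$. This function is continuous, and strictly increasing in both variables where they are positive.

**Definition 3** *The modulated rule $F^g$ is proportional in balanced problems. If $r_0>0$ it selects the feasible assignment such that, for some $\lambda\in\mathbb R_+^A$,*
$$y_{ia}=f(d_i,\lambda_a)\quad\text{for all }i,a.\tag{4}$$

**Lemma 2** *$F^g$ is a well defined rule. It meets CSY, CSY$^{-1}$ and SI.*

For $g=0$ each resource is divided in proportion to $d_i^\theta$. This is a loss calibrated rule [6], and it is welfarist with $W=En$ and $V=\theta En$.

No other modulated rule is welfarist. Indeed a minimizer of (1) also minimizes $\sum W$ given its own margins. So a welfarist rule that is proportional in balanced problems only selects matrices of rank at most one. But (4) has rank two if $g(\ln(d_1/\lambda_1))>0$, $d_2$ is very small and $\lambda_2$ is very large.

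## 5 Monotonicity and limit properties

An *$a$-shift* raises $r_a$ and weakly lowers the other supplies, keeping $r_A$ and $x$ fixed. An *$i$-shift* raises $x_i$ and weakly lowers the other claims, keeping $x_N$ and $r$ fixed. The first three axioms come from [4]. In the third we count the losses as a column.

- **Monotonicity\* (MON\*):** an $a$-shift strictly raises $y_{ia}$ if $0<y_{ia}<x_i$; an $i$-shift strictly raises $y_{ia}$ if $0<y_{ia}<r_a$.
- **Positive Entries (PE):** $y_{ia}>0$ whenever $x_i>0$ and $r_a>0$, for $a\in A$.
- **Bounded Entries (BE):** fix $N,A$, $i\in N$ and $a\in A\cup\{0\}$. Suppose $x_i$ and $r_a$ tend to infinity while the other $x_j$ and $r_b$, $b\in A\cup\{0\}$, stay bounded. Then $y_{jb}\to0$ for all $j\ne i$, $b\ne a$.

The next two axioms concern changes that alter the shortage.

- **Aggregate Monotonicity (AM):** the total award $y_{iA}$ does not fall when $x_i$ alone rises, or when one supply alone rises.
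- **Claims Monotonicity (CM):** no entry $y_{ia}$, $a\in A$, falls when $x_i$ alone rises.

**Lemma 3** *Every modulated rule meets MON\*, PE, BE and AM.*

## 6 The distance to welfarism

On balanced problems, the following is statement *i)* of the Theorem in [4].

**Moulin's Theorem** *A symmetric and continuous rule on balanced problems meets CSY, MON\* and PE if and only if it minimizes $\sum W(y_{ia})$ for some regular $W$.*

If $r_A>0$, we compare two feasible assignments by their *overlap*
$$O(y,z)=\frac1{r_A}\sum_{N\times A}\min\{y_{ia},z_{ia}\}.$$
To turn $y$ into $z$, a fraction $1-O(y,z)$ of the supply must change hands.

**Theorem 1**

*i) For every small enough $\varepsilon>0$ there is a rule $F$ that is proportional in balanced problems and meets CSY, CSY$^{-1}$, SI, MON\*, PE, BE and AM, and a problem $P$ with $|N|=|A|\le\exp(\varepsilon^{-11})$ and $r_0\le\varepsilon r_A$, such that*
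$$O\big(F(P),F^{W,V}(P)\big)\le\varepsilon\quad\text{for every welfarist rule }F^{W,V}.$$

*ii) If a rule $F$ meets CSY, MON\* and PE, then for every problem $P$ with $r_A>0$ there is a convex $V$ such that*
$$O\big(F(P),F^{En,V}(P)\big)\ge\frac1{1+\ln\min\{|N|,|A|\}}.$$

Thus, for rules meeting CSY, MON\* and PE on $n\times n$ problems, the worst overlap with the closest welfarist assignment is $(\ln n)^{-\Theta(1)}$.

We sketch the proof of *i)*. Agents and resources come in $K$ classes each, of geometrically growing sizes. When $g=0$, each of the $K^2$ blocks carries one unit of supply. The scales are so far apart that a function $g$ satisfying (3) can multiply the mass of any chosen set $S$ of blocks by $K$. A welfarist assignment has the form $\Gamma(\alpha_i+\beta_a)$ with $\Gamma$ weakly increasing, so the blocks where its mass exceeds a given level form one of only $K^{O(K)}$ patterns. For a random $S$ of size about $K^{3/2}$, none of these patterns fits.

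**Theorem 2** *A rule meets CSY, CM and PE, and meets MON\* in balanced problems, if and only if it is $F^{W,V}$ for some regular $W$ and some convex $V$.*

The key is that CM lets us delete the column of losses. Take two agents, replicate each resource $m$ times, and lower the claims until the shortage is gone. By CM the shares of the agent concerned all move in the same direction. Their total change is bounded, so each moves by $O(1/m)$. Hence the original assignment was already fair in its own balanced problem. Moulin's Theorem then supplies $W$, and Young's Theorem supplies $V$.

*Remark* By Theorem 1, CM cannot be replaced by AM in Theorem 2, even if we add CSY$^{-1}$, SI, BE, and MON\* in all problems.

## 7 Concluding comments

### 7.1 Monotonicity in the supplies

The counterpart of CM for supplies is **Resource Monotonicity (RM)**: no entry $y_{ia}$ falls when $r_a$ alone rises. Like CM, it cannot be added to Theorem 1 *i)*.

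**Proposition** *A rule that meets CSY, MON\*, PE and RM, and is proportional in balanced problems, is welfarist.*

### 7.2 Open questions

We do not know if the Proposition holds without proportionality. We have not treated the variant of Theorem 2 with BE in place of PE, nor incomplete graphs. Finally, the best exponent of $1/\varepsilon$ in Theorem 1 lies between $1$ and $11$, and remains to be found.

## 8 Appendix: proofs

### 8.1 Lemma 1

Put $U_a=W$ for $a\in A$ and $U_0=V$. Consider the condition
$$U_a^+(y_{ia})+U_b^+(y_{jb})\ge U_b^-(y_{ib})+U_a^-(y_{ja})\quad\text{whenever }y_{ib},y_{ja}>0,\tag{5}$$
for $i\ne j$ and $a\ne b$ in $A\cup\{0\}$. The minimizer satisfies (5), since otherwise a small exchange between $i$ and $j$ would lower (1).

Suppose $x,r\gg0$ and $y$ satisfies (5). If $y_{ia}=0$ with $a\in A$, choose $b,j$ with $y_{ib},y_{ja}>0$. The left side of (5) is then $-\infty$, a contradiction. So $y\gg0$.

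For $a,b\in A$, (5) is now an equality, which gives $W'(y_{ia})=\alpha_i+\beta_a$. For $b=0$ it gives $V^-(d_i)-\alpha_i\le V^+(d_j)-\alpha_j$ whenever $d_i>0$. Adding a suitable constant to $\alpha$ and subtracting it from $\beta$, we obtain (2). In turn (2) implies optimality, by the subgradient inequality.

Null agents and resources play no role in (5), so (5) characterizes the selected pairs in all problems. It passes to restrictions, which gives CSY. It defines a closed set, because right derivatives are upper semicontinuous and left derivatives lower semicontinuous. The selection is locally bounded with a closed graph, hence continuous. Symmetry is clear. ■

### 8.2 Lemma 2

**Existence.** Fix $r$ and $r_0>0$. For $d\ge0$ with $d_N=r_0$, the equation $\sum_if(d_i,\lambda_a)=r_a$ has a unique solution $\lambda_a(d)$, continuous in $d$. The map
$$d\mapsto\Big(d_i+\sum_af(d_i,\lambda_a(d))\Big)_{i\in N}$$
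sends this simplex to the simplex $\{x\ge0:x_N=r_0+r_A\}$, and each face into the corresponding face. By a standard consequence of Brouwer's theorem it is onto.

**Uniqueness.** Let $(y,d,\lambda)$ and $(y',d',\lambda')$ solve (4) in two problems with positive shortage. We claim that
$$x'\le x\ \text{ and }\ r'_a\ge r_a\text{ for all }a\in A\ \Longrightarrow\ d'\le d.\tag{6}$$
Let $M=\{i:d_i'>d_i\}$, $B=\{a:\lambda_a'<\lambda_a\}$ and $\Delta=y'-y$. Then
$$(x'-x)_M-(r'-r)_B=(d'-d)_M+\Delta_{M\times(A\setminus B)}-\Delta_{(N\setminus M)\times B}.\tag{7}$$
As $f$ is monotonic, $\Delta\ge0$ on $M\times(A\setminus B)$ and $\Delta\le0$ on $(N\setminus M)\times B$. The right side is positive if $M\neq\varnothing$, while the left side is not. This proves (6). In a given problem $d$ is therefore unique, and so are $\lambda$ and $y$.

**Continuity.** The fair pairs are those with $d\ne0$ satisfying (4), and those with $d=0$ and $y$ of rank at most one. We show that this set is closed. It suffices to consider a convergent sequence of pairs of the first kind.

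If the limit has $d\ne0$, the $\lambda_a$ stay bounded and (4) passes to the limit. Suppose the limit has $d=0$. Along the sequence, $y_{ia}y_{jb}$ and $y_{ib}y_{ja}$ are within a factor $R^2$ of each other, so their limits are both zero or both positive. In the second case $\lambda_a,\lambda_b\to\infty$. The four arguments of $g$ then eventually leave its support, and the two products are equal. So all $2\times2$ minors of the limit vanish.

**Other properties.** Symmetry and SI are clear. So is CSY, once we note that in (4) an agent with no loss has a null row.

For CSY$^{-1}$, the case $d=0$ is the test of rank by minors. If $d_k>0$, define $\lambda_a$ by $y_{ka}=f(d_k,\lambda_a)$. The restrictions containing agent $k$ then give (4) for all agents. ■

### 8.3 Lemma 3

**PE, BE and AM.** In (4), $x_i>0$ forces $d_i>0$ and $r_a>0$ forces $\lambda_a>0$. This gives PE.

For BE, note that (4) implies
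$$R^{-1}(d_j/d_i)^\theta y_{ic}\le y_{jc}\le R(d_j/d_i)^\theta y_{ic}\quad\text{for all }c\in A.$$
Under the premises of BE, $y_{ia}\to\infty$ while $y_{ja}$ is bounded. Hence $d_j/d_i\to0$, whether $a\in A$ or $a=0$. For $b\ne a$ the entry $y_{ib}$ is bounded, so $y_{jb}\to0$. In balanced problems PE and BE are immediate.

By (6), raising a supply weakly lowers all losses. Raising $x_i$ by $\delta$ weakly raises all losses, and their sum by $\delta$, so it raises $d_i$ by at most $\delta$. This gives AM, which extends to balanced problems by continuity.

We turn to MON\*. It is clear in balanced problems, so let $r_0>0$.

**Step 1** *Linearization.*

Take $x,r\gg0$ and let $(d,\lambda)$ vary smoothly. Put $u_k=\theta\dot d_k/d_k$ and $w_a=-(1-\theta)\dot\lambda_a/\lambda_a$. Then
$$\dot d_k=D_ku_k,\qquad \dot y_{ka}=p_{ka}u_k-q_{ka}w_a,\tag{8}$$
where, with $g'$ evaluated at $\ln(d_k/\lambda_a)$,
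$$D_k=\frac{d_k}\theta,\qquad p_{ka}=y_{ka}\Big(1+\frac{g'}\theta\Big),\qquad q_{ka}=y_{ka}\Big(1-\frac{g'}{1-\theta}\Big).$$

Suppose $\dot x=0$ and $\dot r=0$. The differential form of (7), with $M=\{u_k>0\}$ and $B=\{w_a>0\}$, gives $u\le0$. Reversing signs gives $u=0$, and then $w=0$. By the inverse function theorem, $(d,\lambda)$ is a smooth function of $(x,r)$.

Set $C=2R$, $\kappa=(1+3\eta)/(1-3\eta)$ and $\gamma=C^2(\kappa-1/\kappa)$. From (3),
$$\kappa-1\le7\eta\le\frac1{10C^3},\qquad\gamma\le\frac1{5C},\qquad\frac1\kappa\le\frac{p_{ka}}{q_{ka}}\le\kappa.$$
Divided by $d_k^\theta\lambda_a^{1-\theta}$, both $p_{ka}$ and $q_{ka}$ lie in $[1-3\eta,R(1+3\eta)]$. The ratio of these endpoints is at most $C$. Therefore, for all agents $i,k$ and resources $a,b$,
$$\frac{p_{kb}}{p_{Nb}}\le C^2\frac{p_{ka}}{p_{Na}},\qquad\frac{q_{ka}}{q_{kA}}\le C^2\frac{q_{ia}}{q_{iA}},\qquad\frac{p_{kA}}{p_{iA}}\ge\frac1C\Big(\frac{d_k}{d_i}\Big)^\theta.\tag{9}$$
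A shift leaves the shortage unchanged, so in Steps 2 and 3 we have
$$\sum_kD_ku_k=0.\tag{10}$$

**Step 2** *If $\dot r_a=-\dot r_b>0$ and all other data are fixed, then $\dot y_{ka}>0$ for all $k$.*

In this step only, reverse the signs of $u$ and $w$. Then $\dot y_{kc}=q_{kc}w_c-p_{kc}u_k$, and
$$(D_k+p_{kA})u_k=\sum_cq_{kc}w_c,\qquad q_{Nc}w_c=\dot r_c+\sum_kp_{kc}u_k.$$
Let $\mu=\max_ku_k$, which is nonnegative by (10). It is enough to show $w_a>\kappa\mu$. Suppose not.

For $c\ne a$ the column equation gives $w_c\le\kappa\mu$, so this bound holds for all $c$. If $\mu=0$, then $u=0$ by (10) and $q_{Na}w_a=\dot r_a>0$, a contradiction. So we may rescale the variation to get $\mu=1$.

Let $m_k=\sum_cq_{kc}(\kappa-w_c)/q_{kA}$, an average of nonnegative numbers. The row equation reads
$$(D_k+p_{kA})u_k=q_{kA}(\kappa-m_k).$$
In a row with $u_k=1$ it gives $m_k\le\kappa-1/\kappa$. By (9), $m_k\le\gamma<\kappa$ in every row. Thus every $u_k$ is positive, contradicting (10).

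**Step 3** *If $\dot x_i=-\dot x_j>0$ and all other data are fixed, then $\dot y_{ia}>0$ for all $a$.*

With the signs of (8) and $Q_k=\sum_aq_{ka}w_a$, we have
$$(D_k+p_{kA})u_k=\dot x_k+Q_k,\qquad q_{Na}w_a=\sum_kp_{ka}u_k.$$
Let $\mu=\max\{0,\max_aw_a\}$. It is enough to show $u_i>\kappa\mu$. Suppose not.

For $k\ne i$ the row equation gives $u_k\le\kappa\mu$, strictly for $k=j$. So $\mu=0$ would contradict (10), and we rescale to get $\mu=1$.

Let $m_a=\sum_kp_{ka}(\kappa-u_k)/p_{Na}$, so that $q_{Na}w_a=p_{Na}(\kappa-m_a)$. In a column with $w_a=1$ we get $m_a\le\kappa-1/\kappa$. By (9), every column has $m_a\le\gamma$, hence $w_a\ge1-\gamma$. It follows that
$$Q_k\ge s\,p_{kA}\ \text{ for all }k,\qquad\text{where } s=\frac{1-\gamma}\kappa\ge1-\frac3{10C}.$$
Thus $u_k>0$ for all $k\ne j$, and (10) gives $-D_ju_j\ge D_iu_i>0$. Adding the equations of rows $i$ and $j$ now yields
$$p_{iA}u_i\ge Q_i+Q_j+p_{jA}|u_j|.$$
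In particular $u_i\ge s$, so $|u_j|\ge ts$ where $t=d_i/d_j$. Using (9) and $t^\theta\le1+t$,
$$u_i\ge s\Big(1+\frac{1+t}{Ct^\theta}\Big)\ge s\Big(1+\frac1C\Big)\ge1+\frac2{5C}>\kappa.$$
This is the desired contradiction.

**Step 4** *Finite shifts.*

Join the two problems by a segment, and drop the agents and resources that are null along all of it. The premise $y_{ia}>0$ of MON\* ensures that $i$ and $a$ remain. On the open segment $x,r\gg0$, and the direction is a positive combination of the transfers in Step 2, or of those in Step 3. So $y_{ia}$ has a positive derivative there. By continuity it is strictly larger at the end than at the start. ■

### 8.4 Two-agent problems

MON\* implies its weak form: an $a$-shift or an $i$-shift never lowers $y_{ia}$. Otherwise, at some point of the segment between the two problems, $y_{ia}$ would lie strictly between its initial and final values. MON\* would then fail for the rest of the shift.

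We need the following special case.

**(T)** With two agents, an $i$-shift lowers no entry $y_{ia}$, $a\in A$.

CM also implies (T): first raise $x_i$, then lower the other claim.

**Lemma 4** *Let $F$ meet CSY and (T), and let $(y,d)$ be a fair pair with two agents.*

*i) If $x_1\ge x_2$, then $y_{1a}\ge y_{2a}$ for all $a$.*

*ii) For any $r_b\ge0$ we can add to $y$ a column with sum $r_b$, keeping $d$, so that the pair stays fair.*

*iii) If each column $a$ of $y$ is replaced by $m_a\ge1$ copies, keeping $d$, the pair stays fair.*

**Proof** *i)* Equalize the two claims, and apply (T) and symmetry.

*ii)* For $t\in[0,r_b]$ consider the problem with supplies $(r,r_b)$ and claims $(x_1+t,\,x_2+r_b-t)$. Agent 1's share of $b$ is a continuous map of $[0,r_b]$ into itself, so it has a fixed point. At that point, deleting $b$ leaves the original problem. By CSY the other columns and the losses are $(y,d)$.

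*iii)* By symmetry, the solution of the replicated problem consists of copies of the columns of some $y'$, with some losses $d'$. By CSY, $(y',d')$ is fair. It has the same supplies and shortage as $(y,d)$. Let $x'$ be its claims.

Agent 1's claim in the replicated problem gives $\sum_am_a(y'_{1a}-y_{1a})+d_1'-d_1=0$. Hence
$$x_1'-x_1=\sum_a(1-m_a)(y'_{1a}-y_{1a}).$$
If $x_1'>x_1$, (T) makes the right side nonpositive, which is absurd. The case $x_1'<x_1$ is excluded in the same way. So $x'=x$, and $(y',d')=(y,d)$. ■

### 8.5 Theorem 1

**Statement i)** Let $K$ be a large integer, $[K]=\{1,\dots,K\}$ and $\sigma=K^{-1/2}$.

**Step 1** *Choosing the heavy blocks.*

Call $H\subseteq[K]^2$ a *pattern* if
$$H=\{(k,l):\alpha_k+\beta_l>c_{k+l}\}$$
for some real numbers $\alpha_k,\beta_l,c_m$. Raising the $c_m$ slightly removes all ties without changing $H$. So each pattern comes from a region cut out by $K^2$ hyperplanes in $\mathbb R^{4K-1}$. The number of patterns is thus at most $\sum_{j<4K}\binom{K^2}j\le K^{8K}$.

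Put each element of $[K]^2$ in $S$ independently with probability $\sigma$. For a given $H$ we have $E\,e^{|S\cap H|}\le e^{2\sigma|H|}$. By Markov's inequality,
$$|S\cap H|\le2\sigma|H|+9K\ln K\tag{11}$$
fails with probability at most $K^{-9K}$. Also $|S|\ge K^{3/2}/2$ with probability tending to one. For large $K$ we can therefore fix a set $S$ of at least this size that satisfies (11) for all patterns.

**Step 2** *The rule and the problem.*

Set $R=K$, $\theta=K/(2K+1)$ and $T=K^{2400K^4}$. For $k,l\in[K]$ let
$$d_k=T^{-k/\theta},\qquad\lambda_l=T^{-l/(1-\theta)}.$$
Then
$$t_{kl}:=\ln\frac{d_k}{\lambda_l}=\frac{(2K+1)\ln T}{K(K+1)}\big(Kl-(K+1)k\big).$$
The integers $Kl-(K+1)k$ are distinct, because their residue modulo $K$ determines $k$. So the points $t_{kl}$ are at least $(\ln T)/K=2400K^3\ln K$ apart.

At each $t_{kl}$ with $(k,l)\in S$, place a smooth bump of height $\ln K$, half-width $1200K^3\ln K$, and slope at most $1/(600K^3)$ in absolute value. Their sum $g$ satisfies (3). By Lemmas 2 and 3, $F=F^g$ meets all the axioms in the statement.

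Take $T^k$ agents of class $k$ and $T^l$ resources of class $l$. Give an agent of class $k$ the loss $d_k$ and the amount $f(d_k,\lambda_l)$ of each resource of class $l$. This defines a fair pair $(y,d)$, and $P$ is its problem.

Block $(k,l)$ has $T^{k+l}$ entries. Their sum is $K$ if $(k,l)\in S$, and $1$ otherwise. Hence
$$r_A\ge K|S|\ge\tfrac12K^{5/2},\qquad r_0=\sum_kT^{k-k/\theta}\le\sum_kT^{-k}\le1.$$

**Step 3** *The overlap.*

Let $z=F^{W,V}(P)$, where $W$ need not be regular. Some feasible assignment has all its entries and losses in $]0,x_N[$. So the row and column constraints have Lagrange multipliers ([7], Section 28). Thus $z_{ia}=\Gamma(\alpha_i+\beta_a)$, where $\Gamma(v)$ is the unique minimizer of $W(t)-vt$ over $[0,x_N]$. The function $\Gamma$ is weakly increasing.

By symmetry $z$ is constant on blocks. Taking the multipliers of one member of each class, the mass of block $(k,l)$ is
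$$\zeta_{kl}=T^{k+l}\,\Gamma(\alpha_k+\beta_l).$$
For each $t>0$, the set $H_t=\{(k,l):\zeta_{kl}>t\}$ is therefore a pattern. Moreover $\int_0^\infty|H_t|\,dt=r_A$. The blocks outside $S$ contribute at most $K^2$ to the common mass, so (11) gives
$$r_A\,O(y,z)\le K^2+\int_0^K|S\cap H_t|\,dt\le K^2+2\sigma r_A+9K^2\ln K.$$
Hence $O(y,z)\le(4+18\ln K)/\sqrt K$.

Finally take $K=\lceil\varepsilon^{-2.1}\rceil$. For small $\varepsilon$ the overlap is at most $\varepsilon$, we have $r_0\le\varepsilon r_A$, and
$$|N|=|A|\le2T^K=2\exp(2400K^5\ln K)\le\exp(\varepsilon^{-11}).$$

**Statement ii)** Drop null agents and resources, so that $y=F(P)\gg0$. Equalizing two claims or two supplies, and using symmetry and the weak form of MON\*, we get
$$x_i\ge x_j\Rightarrow y_{ia}\ge y_{ja},\qquad r_a\ge r_b\Rightarrow y_{ia}\ge y_{ib}.\tag{12}$$

We claim that $d_i<d_j$ implies $y_{ia}\le y_{ja}$ for all $a$. Suppose $y_{ia}>y_{ja}$ and restrict to $\{i,j\}\times\{a\}$. Lemma 4 *i)* gives $y_{ia}+d_i>y_{ja}+d_j$. By Lemma 4 *ii)*, add a column $b$ whose sum $r_b>0$ is smaller than this gap and than $d_j-d_i$.

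With both resources, $i$ has the larger claim, so $y_{ib}\ge y_{jb}$. With $b$ alone he has the strictly smaller claim, so $y_{ib}\le y_{jb}$. Thus $y_{ib}=r_b/2$. Equalizing the claims in the latter problem is an $i$-shift. It raises $y_{ib}$ above $r_b/2$ by MON\*, contradicting symmetry. This proves the claim.

So $d_i<d_j$ implies $\ln y_{iA}\le\ln y_{jA}$. There is then a piecewise linear convex $V$ with $\ln y_{iA}\in\partial V(d_i)$ for all $i$. By Lemma 1, $F^{En,V}(P)$ is the matrix $z_{ia}=y_{iA}r_a/r_A$.

Number the resources $1,\dots,m$ by decreasing supply. Then $ar_a\le r_A$, and (12) gives $ay_{ia}\le y_{iA}$. Hence $\min\{y_{ia},z_{ia}\}\ge(ar_a/r_A)\,y_{ia}$. By the Cauchy–Schwarz inequality,
$$O(y,z)\ge\frac{\sum_aar_a^2}{r_A^2}\ge\frac1{\sum_{a\le m}1/a}\ge\frac1{1+\ln m}.$$
Numbering the agents by decreasing claim gives the same bound with $|N|$ in place of $m$. ■

### 8.6 Theorem 2

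**If.** Lemma 1 gives CSY and PE, and Moulin's Theorem gives MON\* in balanced problems.

For CM, let $y,y'$ be the solutions, with their columns of losses, before and after $x_i$ rises. Draw an arc $k\to a$ if $y'_{ka}>y_{ka}$ and an arc $a\to k$ if $y'_{ka}<y_{ka}$. The amounts $|y'_{ka}-y_{ka}|$ form a flow from $i$ to column $0$, which splits into simple paths and cycles.

If $y'_{ia}<y_{ia}$, the arc $a\to i$ lies on one of the cycles. Along that cycle, move $y$ toward $y'$ and $y'$ toward $y$ by the same small amount. Both stay feasible. The cycle meets a column of $A$ and $W$ is strictly convex, so the sum of the two objectives falls strictly. This is a contradiction.

**Only if.** By Moulin's Theorem, $F$ minimizes $\sum W(y_{ia})$ in balanced problems, for some regular $W$. Property (T) holds, so Lemma 4 applies.

**Step 1** *With two agents, if $(y,d)$ is fair then so is $(y,0)$.*

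Replace each column by $m$ copies; the pair stays fair. Lower the first claim by $d_1$, then the second by $d_2$.

At each move, the claim of the agent concerned falls by at most $r_0$ and his loss stays in $[0,r_0]$. So his total award falls by at most $2r_0$. By CM none of his entries rises, and by symmetry the $m$ copies move together. Each of his entries therefore moves by at most $2r_0/m$, and so does each entry of the other agent.

The final problem is balanced. Its solution consists of $m$ copies of a matrix $z$ with the same margins as $y$, and $|z_{ia}-y_{ia}|\le4r_0/m$. By CSY, $(z,0)$ is fair, so $z$ does not depend on $m$. Hence $z=y$.

If $y\gg0$, the first order conditions in the balanced problem now show that
$$W'(y_{1a})-W'(y_{2a})\text{ does not depend on }a.\tag{13}$$

**Step 2** *Two agents and one resource.*

Call $W'(y_1)-W'(y_2)$ the *gap* of a positive column $(y_1,y_2)$. As $W$ is regular, there is exactly one positive column with any given positive sum and any given gap. Let $\tau(d)$ be the set of gaps of the positive columns $y$ for which $(y,d)$ is fair. We claim that, for every positive column $y$,
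$$(y,d)\text{ is fair}\iff\text{the gap of }y\text{ lies in }\tau(d).\tag{14}$$

Indeed, suppose $(y^\circ,d)$ is fair and $y^\circ\gg0$ has the same gap as $y$. Add a column with sum $y_1+y_2$ by Lemma 4 *ii)*. It is positive by PE and has the same gap by (13), so it is $y$. Now delete $y^\circ$.

Next,
$$\text{if }\tau(d)\text{ contains a positive number, then }d_1\ge d_2.\tag{15}$$
By (14) there are then arbitrarily small columns with $y_1>y_2$ that are fair with $d$. Lemma 4 *i)* gives $y_1+d_1>y_2+d_2$ for each of them, and (15) follows.

**Step 3** *Construction of $V$.*

Young's Theorem [10] applies to the one-resource rule, which is symmetric, continuous and consistent. It gives a continuous function $\varphi(x,\lambda)$, weakly increasing in $\lambda$ from $0$ to $x$, such that the divisions selected for positive claims are exactly the vectors $(\varphi(x_i,\lambda))_i$.

Fix $L>2$ and choose $\lambda$ with $\varphi(L+1,\lambda)=1$. For $0<x\le L+1$ put $h(x)=\varphi(x,\lambda)$ and $\ell(x)=x-h(x)$. Any two of the award–loss pairs $(h(x),\ell(x))$ form a fair two-agent pair. So $h$ is positive by PE and weakly increasing by Lemma 4 *i)*. Also $\ell$ is weakly increasing: for $x>x'$ this is obvious if $h(x)=h(x')$, and follows from (15) otherwise.

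The curve $x\mapsto(\ell(x),W'(h(x)))$ is thus continuous and weakly increasing in both coordinates. It runs from $(0,-\infty)$ to $(L,W'(1))$. Above $[0,L[$ it is therefore the graph of $\partial V_L$ for some convex function $V_L$ ([7], Section 24). By construction,
$$\partial V_L(d_1)-\partial V_L(d_2)\subseteq\tau(d)\quad\text{for }d_1,d_2<L.$$

If $0<d_1+d_2<L$, the reverse inclusion holds too. Take a fair pair $(y,d)$ with $y$ a positive column, and let $(y',d')$ minimize (1) for $W,V_L$ in the same problem. By Lemma 1 the gap of $y'$ lies in $\partial V_L(d'_1)-\partial V_L(d_2')$. By (14), $(y',d')$ is fair, so it equals $(y,d)$.

In particular $V_L^+(t)-V_L^-(1)=\max\tau(t,1)$ for $0<t<L-1$. Up to an affine term, $V_L$ is thus determined on $]0,L-1[$ by $\tau$ alone. Letting $L$ grow, we obtain a single convex $V$ on $]0,\infty[$ with
$$\tau(d)=\partial V(d_1)-\partial V(d_2)\quad\text{for all }d\ne0.\tag{16}$$

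**Step 4** *$F=F^{W,V}$.*

This holds in balanced problems, and we may drop null agents and resources. So let $r_0>0$, $|N|\ge2$ and $y=F(P)\gg0$. By CSY and (13), $W'(y_{ia})=\alpha_i+\beta_a$ for some $\alpha,\beta$.

Consider the intervals $I_i=\partial V(d_i)-\alpha_i$. By CSY and (16), $I_i$ meets $I_j$ whenever $(d_i,d_j)\ne0$. Some loss is positive, so all these intervals are nonempty. If $d_i=d_j=0$, both are unbounded below and they meet as well.

Finitely many intervals that meet pairwise have a common point $c$. Then $\alpha+c$ and $\beta-c$ satisfy (2), so $y=F^{W,V}(P)$. ■

### 8.7 Proposition

Property (T) follows from MON\*, and we take $W=En$. Steps 2 to 4 above use CM only through (T) and Step 1. So it suffices to show that in a fair two-agent pair $(y,d)$, the ratio $y_{1a}/r_a$ is the same for all $a$ with $r_a>0$.

Add a column $e$ with a large sum $L$, by Lemma 4 *ii)*. Fix $a$, restrict to the resources $a$ and $e$, and replace $a$ by $m$ copies. Now raise $r_e$ by $r_0$. The problem becomes balanced, so its solution is proportional.

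By RM both entries of column $e$ weakly rise, so $y_{1e}$ rises by at most $r_0$. Agent 1's loss falls by $d_1\le r_0$. His total award from the copies of $a$ therefore changes by at most $r_0$. Proportionality gives
$$\Big|\frac{y_{1a}}{r_a}-\frac{y_{1e}}{L+r_0}\Big|\le\frac{r_0}{mr_a}+\frac{r_0}{L+r_0}.$$
Letting $m\to\infty$, any two of the ratios $y_{1a}/r_a$ differ by at most $2r_0/L$. As $L$ is arbitrary, they are equal. ■

## References

[1] A. Galichon, S. D. Kominers and S. Weber, 2015, The nonlinear Bernstein–Schrödinger equation in economics, arXiv:1508.05114.

[2] A. Galichon, S. D. Kominers and S. Weber, 2019, Costly concessions: an empirical framework for matching with imperfectly transferable utility, *Journal of Political Economy*, 127, 2875–2925.

[3] F. Granot and A. F. Veinott, 1985, Substitutes, complements and ripples in network flows, *Mathematics of Operations Research*, 10, 471–497.

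[4] H. Moulin, 2017, Consistent bilateral assignment, *Mathematical Social Sciences*, 90, 43–55.

[5] H. Moulin and J. Sethuraman, 2013, The bipartite rationing problem, *Operations Research*, 61, 1087–1100.

[6] H. Moulin and J. Sethuraman, 2013, Loss calibrated rationing methods for bipartite rationing, *Proceedings of the 14th ACM Conference on Electronic Commerce*.

[7] R. T. Rockafellar, 1970, *Convex Analysis*, Princeton University Press.

[8] N. B. Shah, S. Balakrishnan, A. Guntuboyina and M. J. Wainwright, 2015, Stochastically transitive models for pairwise comparisons: statistical and computational issues, arXiv:1510.05610.

[9] W. Thomson, 2003, Axiomatic and game-theoretic analysis of bankruptcy and taxation problems: a survey, *Mathematical Social Sciences*, 45, 249–297.

[10] H. P. Young, 1987, On dividing an amount according to individual claims or liabilities, *Mathematics of Operations Research*, 12, 398–414.
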